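# Gain-Ratio Forests Learn Every Regular Choice Model from Polynomially Many Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition.** A retailer with $N$ products can try only a tiny share of the $2^N$ assortments, so a fitted choice model must extrapolate. Chen, Gallego, and Tang found that random forests extrapolate well, but their error bound for unseen assortments requires about $2^N/N$ assortments in the data. We determine how many transactions their algorithm needs. **Methodology/results.** We assume that assortments are randomized and that the choice model is regular, as every random utility model is. With the information gain ratio as the splitting criterion, the worst-case mean squared error after $T$ transactions is of order $\ln N/\ln T$. Hence $N^{O(1/\epsilon)}$ transactions give error $\epsilon$. For a small fixed error, the worst-case requirement is $\exp(\tilde\Theta(\sqrt N))$ with the Gini index and $\exp(\tilde\Theta(N))$ with the information gain. These two lower bounds hold for multinomial logit models and for all hyper-parameters. A polynomial guarantee also holds with continuous prices, without any smoothness assumption. **Managerial implications.** Substitution among products is enough for a forest to extrapolate. The Gini index is adequate when all products are offered about equally often. When some attractive products are rarely offered, the information gain ratio can need exponentially less data.

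## 1. Introduction

A discrete choice model (DCM) gives the probability that a customer buys each product from each assortment. Most of the assortments on which a firm wants predictions have never been offered. Parametric models reach them by assuming a functional form. A nonparametric method needs some other reason why its predictions should carry over.

Chen, Gallego, and Tang (2019), henceforth CGT, estimate DCMs with random forests and report strong out-of-sample accuracy. They prove consistency on assortments that are offered often. For unseen assortments, they prove an error bound under a continuity condition, provided that at least $2^N/N$ assortments are sampled. They also show that a tree recovers a single preference ranking, and that the information gain ratio does so under weaker conditions than the Gini index. They leave open which DCMs a forest generalizes on, and what finite-sample bounds hold with and without prices.

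We address these questions through *regularity*, the property that adding a product never makes another option more likely. Regularity imposes no parametric form, sparsity, or continuity, and the regular DCMs have exponentially many free parameters. We obtain four results.

First, a regular DCM cannot hide its variation in interactions among products. At every node of a tree, the unexplained variance is bounded by quantities that single splits detect, with a constant that does not depend on $N$ (Theorem 1).

Second, the CGT algorithm with the information gain ratio has error $O(\ln N/\ln T)$ on every regular DCM (Theorem 2). The bound covers empirical splits, bootstrap resampling, and random candidate products. It needs no sample splitting and no lower bound on how often a product is offered. The rate is tight for the algorithm, and every estimator needs a polynomial number of transactions whose degree grows as the error shrinks (Proposition 1).

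Third, the other two standard criteria are exponentially worse, even for the multinomial logit (MNL) model (Theorem 3). Table 1 shows the three orders of magnitude.

Fourth, polynomially many transactions also suffice with continuous prices, provided that the products are weak substitutes (Theorem 4).

**Table 1.** Transactions needed for a small fixed error $\epsilon$ and large $N$, in the worst case over regular DCMs and independent offers.

| Method | Sufficient | Necessary |
|---|---|---|
| Forest, information gain | $\exp(O(N/\epsilon))$ | $\exp(\Omega(N/\ln^2N))$ |
| Forest, Gini index | $\exp(O(\sqrt N\ln N/\epsilon))$ | $\exp(\Omega(\sqrt{N/\ln N}))$ |
| Forest, information gain ratio, tuned as in Corollary 1 | $N^{O(1/\epsilon)}$ | $N^{\Omega(1/\epsilon)}$ |
| Best possible estimator | $N^{O(1/\epsilon)}$ | $N^{\Omega(1/\sqrt\epsilon)}$ |

### 1.1. Literature Review

Nonparametric DCMs include mixtures of rankings (Farias et al. 2013) and mixtures of trees (CGT; Chen and Mišić 2022). Berbeglia and Joret (2020) study assortment optimization over the regular class. With prices, the analogue of regularity is the weak substitutes condition (Berry et al. 2013). Sieve estimators of such demand systems, such as that of Compiani (2022), suffer from the curse of dimensionality.

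Our work is closest to the theory of greedy trees and random forests (Breiman 2001). It differs from that literature in three ways.

- **Problem setting.** Blanc et al. (2020) treat monotone targets with two labels and obtain sizes quasi-polynomial in that of the best tree. Soltani Moakhar et al. (2026) treat product distributions with an influence-based rule that uses label queries. We have $N+1$ noisy labels, and label $j$ can occur only when feature $j$ equals one. This link between labels and features drives our results.
- **Assumptions.** Kearns and Mansour (1999), Syrgkanis and Zampetakis (2020), and Chi et al. (2022) assume conditions that guarantee progress at each split. We derive progress from regularity. Klusowski and Tian (2024) derive it for additive models, in terms of a norm that sums the effects of all features. Regular DCMs need not be additive, and the sum of their feature effects can be of order $N$.
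- **Splitting criteria.** The gain ratio is due to Quinlan (1986). Classical comparisons found small differences among criteria (Mingers 1989, Raileanu and Stoffel 2004). The single-ranking theorem of CGT suggests that the gain ratio is special for choice data, and it motivated this paper.

Several of our tools are borrowed. Using impurity as a potential goes back to Kearns and Mansour (1999). For mixtures of rankings and independent offers, Theorem 1 can also be derived from the decision tree inequality of O'Donnell et al. (2005). General regular DCMs are not such mixtures, so we use the entropy method (Boucheron et al. 2013) and an inequality of Falik and Samorodnitsky (2007). Nourdin et al. (2020) exploit monotonicity in a similar way on the Poisson space. Proposition 1(a) counts entropy in the spirit of Tan et al. (2022), and Theorem 4 uses an argument of Bollobás and Thomason (1987).

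## 2. Data and Estimation

There are $N\ge2$ products, and $[N]_+=\{0,1,\dots,N\}$ includes the no-purchase option $0$. We identify an assortment $S$ with its indicator vector $x\in\{0,1\}^N$. A DCM assigns to each $x$ a probability vector $p(x)=(p(i,x))_{i\in[N]_+}$ supported on $S\cup\{0\}$. The letters $c,C,N_0$ denote positive absolute constants that may change from line to line.

**Assumption 1 (Regularity).** If $S\subseteq S'$ and $i\in S\cup\{0\}$, then $p(i,S')\le p(i,S)$.

The data are $T$ independent copies of $(Y,X)$, where the choice $Y$ has law $p(X)$ given the assortment $X$. We call the law of $X$ the *design*.

**Assumption 2 (Randomized offers).** Either (a) the coordinates of $X$ are independent, with arbitrary offer probabilities, or (b) $X$ is uniform over the assortments of some fixed size.

We study the algorithm of CGT. A product is *admissible* at a node if the node contains observations both with and without that product.

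**Algorithm 1.** The hyper-parameters are $B$, $z\le T$, $m\le N$, and $l\le z$. Independently for $b=1,\dots,B$:

1. Draw a subsample of $z$ transactions with replacement.
2. Take any leaf with at least $l$ subsample observations and an admissible product. Draw $m$ distinct products uniformly, redrawing until one is admissible. Split on the admissible drawn product with the best criterion value, breaking ties by index. Repeat while such a leaf exists.
3. Label each leaf with the choice in a uniformly random subsample observation from that leaf. Call the resulting tree $t_b$.

The estimate $\hat p(i,x)$ is the fraction of trees with $t_b(x)=i$.

To define the criteria, condition on $X$ lying in a node $R$. Let
$$q_j=P(X_j=1\mid R),\qquad \mu_j=P(Y=j\mid R),\qquad a_j=\mu_j/q_j,$$
with $0/0=0$. We call $a_j$ the *conversion rate* of product $j$. The three criteria are as follows.

- The decrease in the Gini index is $G_j=q_j(1-q_j)\,\|P(Y=\cdot\mid R,X_j=1)-P(Y=\cdot\mid R,X_j=0)\|_2^2$.
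- The information gain $I_j$ is the mutual information of $Y$ and $X_j$ given $R$.
- The information gain ratio is $\rho_j=I_j/h_j$, where $h_j=h(q_j)$ and $h(q)=-q\ln q-(1-q)\ln(1-q)$.

Hats denote the same quantities under the empirical law $\hat P$ of the subsample. The algorithm maximizes $\hat G_j$, $\hat I_j$, or $\hat\rho_j$.

We measure error at a fresh assortment $X$ from the design:
$$\mathrm{Err}=\sup_{r\in[0,1]^{N+1}}E\,\langle r,\hat p(X)-p(X)\rangle^2,\qquad \mathrm{Err}_2=E\,\|\hat p(X)-p(X)\|_2^2 .$$
The expectations also cover the data and the algorithm. Under the uniform design, for example, $X$ is unseen with probability at least $1-T2^{-N}$.

The first measure controls predicted revenue for any revenue vector $r$, as well as the predicted share of any group of products. Averaging over $r\in\{0,1\}^{N+1}$ gives $\mathrm{Err}_2\le4\,\mathrm{Err}$. We prove upper bounds on $\mathrm{Err}$ and lower bounds on $\mathrm{Err}_2$, so every bound holds for both.

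The estimate $\hat p$ may put mass on products that are not offered. CGT remove this mass by rescaling, whereas our results concern the unadjusted $\hat p$. Spreading the misplaced mass evenly over $S\cup\{0\}$ is a Euclidean projection, so it yields a DCM without increasing $\mathrm{Err}_2$.

## 3. When Do Random Forests Generalize?

We first show that useful splits exist, then that the gain ratio finds them efficiently, and then that the other criteria may not. All proofs are in the Appendix.

### 3.1. Conversion Rates Control the Unexplained Variance

Fix $r\in[0,1]^{N+1}$ and write $f(x)=\langle r,p(x)\rangle$. At a node $R$, let
$$V(R)=\mathrm{Var}(f(X)\mid R),\qquad \sigma_j=q_j(1-q_j)a_j^2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, every node satisfies $V(R)\le121\sum_{j=1}^N\sigma_j$.*

The bound is tight up to the constant. Indeed, $\mathrm{Var}(p(j,X)\mid R)\ge\sigma_j$, so some $r$ has $V(R)\ge\frac14\sum_j\sigma_j$. The next lemma connects $\sigma_j$ to the criteria.

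**Lemma 1.** *At every node, for both the population and the subsample:*

*(a) $\sigma_j\le G_j\le2q_j$ and $\sigma_j\le(1-q_j)\mu_j\le I_j\le h_j$.*

*(b) $\rho_j\ge\frac12a_j\sqrt{1-q_j}$. Consequently, $\sigma_j\le2\mu_j\rho_j$ and $\sigma_j\le4q_j\rho_j^2$.*

*Under Assumptions 1 and 2(a), the population quantities also satisfy (c) $G_j\le2\sigma_j$.*

Because the shares $\mu_j$ sum to at most one, Theorem 1 and Lemma 1(b) give
$$V(R)\le242\max_j\rho_j.\tag{1}$$
Thus a node with substantial unexplained variance has a split with a substantial gain ratio, however many products there are.

### 3.2. The Information Gain Ratio Needs Polynomially Many Transactions

For an independent design, let $q_{\max}$ and $q_{\min}$ be the largest and smallest offer probabilities. Define the *imbalance* $\kappa=\min\{N,q_{\max}/q_{\min}\}$, with $\kappa=N$ if $q_{\min}=0$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $l<z$ satisfies*
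$$\mathrm{Err}\le C\left(\frac{\Gamma}{\ln(z/l)}+\frac{N^2\ln z}{l}\right)+\frac1B,$$
*where*

*(a) $\Gamma=(N/m)\ln N$ for the information gain ratio;*

*(b) $\Gamma=\sqrt\kappa\,\ln N$ for the Gini index, if $m=N$ and the design is independent;*

*(c) $\Gamma=N$ for any criterion.*

**Corollary 1.** *Let $T\ge3$, $z=T$, $l=\lceil\sqrt T\rceil$, $m=N$, and $B\ge\ln T$. Under Assumptions 1 and 2, the information gain ratio gives $\mathrm{Err}\le C\ln N/\ln T$.*

The corollary is trivial for $T\le N^8$ and follows by substitution otherwise. Its tuning uses no knowledge of the DCM or the design.

The idea behind Theorem 2 is a budget. The information gains along a random path total at most $\ln(N+1)$ in expectation, because $Y$ takes only $N+1$ values. The split entropies $h_j$ measure how quickly the data are used up, and they total about $\ln(z/l)$ before the path ends. Their ratio must therefore fall to about $\ln N/\ln(z/l)$, at which point (1) makes the variance small.

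Part (b) shows that the Gini index also has a polynomial guarantee under balanced designs, including the uniform design analyzed by CGT.

### 3.3. The Other Criteria Need Exponentially Many

**Theorem 3.** *Let $N\ge N_0$. For each of the following cases, there is an MNL model with an independent design on which Algorithm 1 has $\mathrm{Err}_2\ge1/40$ for all $B,z,m,l$:*

*(a) the Gini index, with $\ln T\le c\sqrt{N/\ln N}$;*

*(b) the information gain, with $\ln T\le cN/\ln^2N$.*

The model has $k$ *staples* of attraction $1$, each offered half the time. The other $N-k$ products are *specials* of attraction $k$, each offered with probability $1/(N-k)$. A special takes a large share whenever it is the only one offered, so the forest must identify it.

Near the root, a staple has Gini decrease of order $1/k^2$ and information gain of order $1/k$. The corresponding values for a special are $1/N$ and $(\ln N)/N$. For suitable $k$, either criterion therefore keeps splitting on staples, halving the data each time. The gain ratio is of order $1/k$ for a staple and of constant order for a special, so it starts with the specials.

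### 3.4. Limits to Improvement

**Proposition 1.** *Let $N\ge N_0$ and $N^8\le T\le\exp(N^{1/3})$.*

*(a) There is an MNL model with an independent design on which Algorithm 1, with $z=T$ and $l=\lceil\sqrt T\rceil$, has $\mathrm{Err}_2\ge c\ln N/\ln T$. This holds for every $m$, every $B$, and every splitting criterion.*

*(b) Every estimator has $\mathrm{Err}_2\ge c(\ln N/\ln T)^2$ on some regular DCM with an independent design.*

Thus Corollary 1 is tight up to a constant, and no estimator can do better than the square of its rate. Since an estimator may discard data, part (b) also gives a constant lower bound for $T<N^8$. Some restriction on the design is needed as well.

**Proposition 2.** *For $N\ge N_0$, there is a design under which every estimator with $T\le e^{N/8}/4$ has $\mathrm{Err}_2\ge c$ on some regular DCM.*

## 4. Incorporating Price Information

Following CGT, let $x_j\in[0,1]$ be a decreasing transformation of the price of product $j$, with $x_j=0$ when it is not offered.

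**Assumption 3.** The coordinates of $X$ are independent, with arbitrary laws on $[0,1]$. For every $i\in[N]_+$, the function $p(i,x)$ is measurable and nonincreasing in $x_j$ for each product $j\ne i$.

In words, a price cut never helps a competing option. Demand may be discontinuous.

**Algorithm 2.** Run Algorithm 1 with $m=N$ and the information gain ratio, searching over all splits of the form $\{x_j>s\}$. A split is admissible if each child receives at least $l$ observations.

CGT impose the size limit on the parent node. We impose it on the children because the depth is no longer bounded by $N$.

**Theorem 4.** *Under Assumption 3, Algorithm 2 with $l<z$ satisfies*
$$\mathrm{Err}\le C\left[\left(\frac{\ln N}{\ln(z/l)}\right)^{1/4}+\frac{N^2\ln z}{l}\right]+\frac1B .$$

Hence $N^{O(1/\epsilon^4)}$ transactions suffice for any such demand system. We do not claim that the exponent $1/4$ is optimal.

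## 5. Concluding Remarks

Regularity and randomized offers are enough for a random forest to generalize from polynomially many transactions, and the splitting criterion determines whether it does so in the worst case. Our results concern orders of growth. The constants are large, and we have not run numerical experiments. Several questions remain.

- Can a forest attain a polynomial guarantee in the $L^1$ distance used in Theorem 2 of CGT? Our error measures are weaker than that distance.
- Does a comparable bound hold when $l$ is fixed, as it often is in practice?
- What are the sharp rates with prices, and for the best possible estimator?
- Which other dependent designs satisfy Theorem 1?

## Appendix. Proofs

### A.1. Proofs of Theorem 1 and Lemma 1

For $g\ge0$, let $\mathrm{Ent}(g)=E[g\ln g]-Eg\,\ln Eg$. We use the following known facts.

- **(F1)** For independent coordinates, $\mathrm{Var}(g)\le\sum_iE\,\mathrm{Var}_i(g)$ and $\mathrm{Ent}(g)\le\sum_iE\,\mathrm{Ent}_i(g)$. The subscript $i$ means that all other coordinates are held fixed (Boucheron et al. 2013, Chapters 3 and 4).
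- **(F2)** If $S$ is a uniform $s$-subset of an $n$-set, then $\mathrm{Var}(g)\le\frac1{2n}E\sum_{i\in S,\,i'\notin S}\big(g(S)-g((S\setminus i)\cup i')\big)^2$ (Diaconis and Shahshahani 1987).
- **(F3)** If in addition $i^*$ is uniform in $S$, then $\mathrm{Ent}(E[g\mid S\setminus i^*])\le(1-1/s)\mathrm{Ent}(g)$. Equivalently, $\mathrm{Ent}(g)\le s\,E\,\mathrm{Ent}(g\mid S\setminus i^*)$ (Cryan et al. 2021).

**Lemma 2.** *If $0\le g\le u$ for a constant $u$, then*

*(i) $\mathrm{Ent}(g^2)\le2E(u-g)^2$;*

*(ii) $4Eg^2\le e^3(Eg)^2+\mathrm{Ent}(g^2)$.*

*Proof.* We may assume $Eg>0$. For (i), start from the standard bound $\mathrm{Ent}(g^2)\le E[g^2\ln(g^2/u^2)-g^2+u^2]$. The function $2(1-t)^2-(2t^2\ln t-t^2+1)$ vanishes at $t=1$ and has derivative $-4(1-t+t\ln t)\le0$. It is therefore nonnegative on $[0,1]$, and we take $t=g/u$.

For (ii), Jensen's inequality under the law with density $g^2/Eg^2$ gives the Falik–Samorodnitsky bound
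$$\mathrm{Ent}(g^2)\ge Eg^2\,\ln\frac{Eg^2}{(Eg)^2}.$$
Now use $x\ln(x/y)\ge4x-e^3y$. ∎

**Proof of Theorem 1.** *Independent design.* Conditioning on a node preserves independence, so we omit $R$. Let $D_ig(x)=g(x^{i\to0})-g(x^{i\to1})$ and $g_j(x)=p(j,x^{j\to1})$, where $x^{i\to b}$ sets coordinate $i$ to $b$. Each $g_j$ is nonincreasing and does not depend on $x_j$. Also, $\sigma_j=q_j(1-q_j)(Eg_j)^2$.

When product $i$ is added, the other options lose nonnegative amounts that sum to $g_i$. Product $j$ loses $x_jD_ig_j$. Hence $|D_if|\le g_i$ and $\sum_{j}x_j(D_ig_j)^2\le g_i^2$. Taking expectations gives
$$\sum_jq_jE(D_ig_j)^2\le Eg_i^2.\tag{2}$$

Let $\mathcal H=\{j:q_j>5/6\}$, and let $\mathcal L$ contain the other products. Put
$$M_{\mathcal L}=\sum_{j\in\mathcal L}q_jEg_j^2,\qquad M_{\mathcal H}=\sum_{j\in\mathcal H}q_j(1-q_j)Eg_j^2,\qquad M=M_{\mathcal L}+M_{\mathcal H}.$$
By (F1), $V\le\sum_iq_i(1-q_i)Eg_i^2\le M$. We will bound $M$ by a multiple of $\sum_j\sigma_j$ plus $M/2$.

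For $j\in\mathcal H$, (F1) gives $Eg_j^2\le(Eg_j)^2+\sum_iq_i(1-q_i)E(D_ig_j)^2$. Multiply by $q_j(1-q_j)$, which is at most $q_j/6$. Summing over $j\in\mathcal H$ and applying (2) gives
$$M_{\mathcal H}\le\sum_{j\in\mathcal H}\sigma_j+M/6.\tag{3}$$

For $j\in\mathcal L$, let $b_j=E[g_j\mid X_{\mathcal L}]$, which is nonincreasing. By (F1), Lemma 2(i), and Jensen's inequality,
$$\mathrm{Ent}(b_j^2)\le2\sum_{i\in\mathcal L}q_iE(D_ib_j)^2\le2\sum_{i\in\mathcal L}q_iE(D_ig_j)^2 .$$
Write $Eg_j^2=Eb_j^2+E\,\mathrm{Var}(g_j\mid X_{\mathcal L})$. Bound the first term by Lemma 2(ii) and the second by (F1):
$$Eg_j^2\le\frac{e^3}4(Eg_j)^2+\frac12\sum_{i\in\mathcal L}q_iE(D_ig_j)^2+\sum_{i\in\mathcal H}q_i(1-q_i)E(D_ig_j)^2 .$$
Multiply by $q_j$, sum over $j\in\mathcal L$, and use (2) and $1-q_j\ge1/6$. This gives
$$M_{\mathcal L}\le\tfrac32e^3\sum_{j\in\mathcal L}\sigma_j+\tfrac12M_{\mathcal L}+M_{\mathcal H}.$$
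Together with (3),
$$M\le3e^3\sum_{j\in\mathcal L}\sigma_j+3M_{\mathcal H}\le3e^3\sum_j\sigma_j+M/2 .$$
The claim follows because $6e^3<121$.

*Fixed-size design.* At a node, the offered untested products form a uniform $s$-subset $S$ of the $n$ untested products. Let $q=s/n$, which we may assume lies in $(0,1)$. We suppress the tested products and write
$$\mathcal E(g)=E\sum_{i\in S}\big(g(S\setminus i)-g(S)\big)^2,\qquad M=E\sum_{i\in S}p(i,S)^2 .$$
Inserting $g(S\setminus i)$ into each difference in (F2) gives $V\le2(1-q)\mathcal E(f)\le2(1-q)M$.

For an untested product $j$, let $g_j(S')=p(j,S'\cup j)$, where $S'$ is a uniform $(s-1)$-subset of the other untested products. By regularity, (F3), and Lemma 2(i), $\mathrm{Ent}(g_j^2)\le2\mathcal E(g_j)$. This is trivial if $s=1$. Regularity also gives
$$\sum_jq\,\mathcal E(g_j)=E\sum_{i\in S}\sum_{j\in S\setminus i}\big(p(j,S\setminus i)-p(j,S)\big)^2\le M .$$
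Lemma 2(ii) now yields $M=\sum_jqEg_j^2\le\frac{e^3}4\sum_jqa_j^2+M/2$. Hence $V\le e^3\sum_j\sigma_j$. ∎

**Proof of Lemma 1.** Drop the index $j$ and assume $0<q<1$, the other cases being trivial. The two probability vectors in the definition of $G$ differ by $a$ in coordinate $j$, and their squared distance is at most $2$. This proves the bounds on $G$ in (a). Under Assumptions 1 and 2(a), their other coordinate differences are nonpositive and sum to $-a$, which proves (c).

The mutual information is the average over $Y$ of the Kullback–Leibler divergence of the law of $X_j$ given $Y$ from its marginal law. Since $Y=j$ forces $X_j=1$,
$$I\ge\mu\ln(1/q)\ge\mu(1-q)\ge\sigma .$$
Together with $I\le h$, this completes (a).

Finally, $\ln(1/y)\le(1-y)/\sqrt y$ on $(0,1]$. Therefore
$$h(q)\le q\ln(1/q)+q\sqrt{1-q}\le\frac{2q\ln(1/q)}{\sqrt{1-q}},$$
and $I\ge aq\ln(1/q)$ gives (b). ∎

### A.2. Sampling Estimates

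**Lemma 3.** *(a) Let $\mathcal A$ be a finite family of events and $u>0$. With probability at least $1-4|\mathcal A|e^{-u}$, every $A\in\mathcal A$ satisfies $|\sqrt{\hat P(A)}-\sqrt{P(A)}|\le2\sqrt{u/z}$.*

*(b) Suppose that $X$ is binary or Assumption 3 holds, and that $z\ge2$. With probability at least $1-1/z$, every event $A=\{X\in R,\,Y\in J\}$, with $R$ a box and $J\subseteq[N]_+$, satisfies*
$$\big|\sqrt{\hat P(A)}-\sqrt{P(A)}\big|\le\omega:=C\sqrt{N\ln z/z}.$$

*Proof.* The binary divergence satisfies $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. For (a), apply the Chernoff bound once to the data and once to the subsample given the data, using $z\le T$.

For binary $X$, part (b) involves at most $3^N2^{N+1}$ events. Under Assumption 3, write each $X_j$ as the quantile transform of an independent uniform variable $U_j$, so that boxes in $X$ are boxes in $U$. Each such box lies between two boxes of the grid with mesh $1/z$, whose measures differ from its own by at most $2N/z$. Apply (a) to the at most $(z+1)^{2N}2^{N+1}$ grid events. ∎

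Call the event in Lemma 3(b) *good*. On it, consider a node $R$ of positive probability and an event $A\subseteq\{X\in R\}$ of the above form. Then
$$\sqrt{P(R)}\,\big|\hat P(A\mid R)-P(A\mid R)\big|\le2\sqrt{P(R)}\,\Big|\sqrt{\hat P(A\mid R)}-\sqrt{P(A\mid R)}\Big|\le4\omega.\tag{4}$$

**Reduction to the variance within leaves.** In the leaf of the first tree that contains $x$, let $\hat f(x)$ and $\bar f(x)$ be the subsample and population means of $r_Y$.

A tree has at most $2Nz/l$ leaves. In Algorithm 1, each of at most $N$ levels has at most $z/l$ internal nodes. In Algorithm 2, every leaf has at least $l$ observations. Since $r_Y=\int_0^1\mathbf 1\{r_Y>s\}\,ds$, summing the square of (4) over the leaves gives
$$E(\hat f-\bar f)^2\le32Nz\omega^2/l+1/z\le CN^2\ln z/l.\tag{5}$$
Given the subsamples and partitions, the random labels contribute variance at most $1/B$. By Jensen's inequality over the trees,
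$$E\langle r,\hat p(X)-p(X)\rangle^2\le E\,V(\text{leaf of }X)+CN^2\ln z/l+1/B.\tag{6}$$
It suffices to bound the first term given a good subsample, because the failure probability $1/z$ is absorbed by the second term.

**Accuracy at big nodes.** Put $\lambda=\frac14\ln(z/l)$ and $\tau=e^{-\lambda/4}$. Theorems 2 and 4 are trivial unless $\lambda\ge C_0\ln N$, where $C_0$ is an absolute constant as large as we wish. We assume this in their proofs. Then $\lambda$ is large, and
$$N\tau\le\lambda^{-3},\qquad \omega\le C\sqrt N e^{-3\lambda/2}\le\tfrac12e^{-\lambda/2}.$$
Call a node *big* if $P(R)\ge e^{-\lambda}$, and *small* otherwise. For a good subsample, every big node and every split of it satisfy
$$\hat P(R)\ge e^{-\lambda}/4\ge l/z,\qquad |\hat I-I|,\ |\hat h-h|,\ |\hat G-G|\le\tau.\tag{7}$$

To verify the last three bounds, let $Z$ indicate the side of the split. By (4), each joint or marginal probability of $(Y,Z)$ given $R$ is estimated within $C\sqrt Ne^{-\lambda}$. The quantities $I$ and $h$ are sums of $O(N)$ terms $\pm t\ln t$, and $|t\ln t-t'\ln t'|\le\sqrt{|t-t'|}$ on $[0,1]$. Their errors are thus at most $CN^{5/4}e^{-\lambda/2}\le\tau$. Also, with probabilities conditional on $R$,
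$$G=\sum_{b,i}\frac{P(Z=b,Y=i)^2}{P(Z=b)}-\sum_iP(Y=i)^2 .$$
This has bounded partial derivatives in the joint probabilities, so its error is at most $CN^{3/2}e^{-\lambda}\le\tau$.

**Selection probabilities.** At a node of Algorithm 1, rank the admissible products from best to worst. The probability $\pi_k$ of splitting on the $k$th is proportional to $\binom{N-k}{m-1}$. Since $\sum_{k'\ge k}\binom{N-k'}{m-1}\le\binom{N-k+1}{m}$,
$$\pi_1\ge\pi_2\ge\cdots,\qquad \pi_k\ge\frac mN\sum_{k'\ge k}\pi_{k'}.\tag{8}$$

### A.3. Proof of Theorem 2

Fix a good subsample. Call a node *active* if it is big and $V(R)>1/\lambda$. At an active node, Theorem 1 gives
$$\sigma_{\max}:=\max_j\sigma_j\ge\frac V{121N}\ge4\tau .$$
By Lemma 1(a) and (7), some $\hat G_j$ is positive. The node therefore has an admissible product and at least $l$ observations, so it is split.

Let $\bar I$ and $\bar h$ be the population information gain and split entropy of the chosen split, averaged over the product draw. We first prove that every active node satisfies
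$$V\bar h\le CK(\bar I+\tau),\tag{9}$$
with $K=N/m$ in case (a) and $K=\sqrt\kappa$ in case (b).

*Step 1: the gain ratio.* Let $\gamma=V/1000$, and let $J$ be the set of admissible products with $\hat\rho_j\ge\gamma$.

If $j\notin J$, then $\hat I_j\le\gamma\hat h_j$, so $I_j\le\gamma h_j+2\tau$. Thus either $I_j\le4\tau$ or $\rho_j\le2\gamma$. In both cases, Lemma 1 gives $\sigma_j\le4\tau+4\gamma\mu_j$. By Theorem 1,
$$\sum_{j\in J}I_j\ge\sum_{j\in J}\sigma_j\ge\frac V{121}-4N\tau-4\gamma\ge\gamma .$$

Let $\beta$ be the probability that the chosen product is outside $J$. By (8), each product in $J$ is chosen with probability at least $\beta/K$. Hence $\bar I\ge\beta\gamma/K$.

For $j\in J$, (7) gives $\gamma h_j\le I_j+2\tau$, and $h_j\le1$ for every $j$. Therefore
$$\gamma\bar h\le\bar I+2\tau+\gamma\beta\le(1+K)\bar I+2\tau,$$
which proves (9).

*Step 2: the Gini index.* Let $j^*$ be the chosen product. By Lemma 1 and (7),
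$$2\sigma_{j^*}\ge G_{j^*}\ge\sigma_{\max}-2\tau\ge\sigma_{\max}/2 .$$
Untested products keep their original offer probabilities, and tested products have $\sigma_j=0$. Thus Lemma 1(b) gives $\rho_{j^*}^2\ge\sigma_{\max}/(16q_{\max})$.

If $q_{\min}>0$, then $\sqrt{\sigma_j}\le\mu_j/\sqrt{q_{\min}}$, so $\sum_j\sigma_j\le\sqrt{\sigma_{\max}/q_{\min}}$. In all cases $\sum_j\sigma_j\le N\sigma_{\max}$. Theorem 1 and $V\le1$ now give
$$\sigma_{\max}\ge(V/121)^2\max\{q_{\min},1/N\}.$$
Hence $\rho_{j^*}\ge V/(484\sqrt\kappa)$, which proves (9).

*Step 3: summing along a path.* Let $R_0\supset R_1\supset\cdots$ be the nodes containing a fresh $X$. Reveal these nodes and their product draws one at a time. Let $t^*\le N$ be the first time the node is not active, and put $W=\sum_{t<t^*}\bar h_t$.

By the law of total variance, $V(R_t)$ is a supermartingale. It therefore suffices to bound $EV(R_{t^*})$. The information gains telescope, so $E\sum_{t<t^*}\bar I_t\le\ln(N+1)$. The supermartingale property and (9) give
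$$E[V(R_{t^*})W]\le E\sum_{t<t^*}V(R_t)\bar h_t\le CK\ln N.\tag{10}$$

It remains to show that a path rarely reaches a small node while $W$ is small. The process
$$Z_t=\ln\frac1{P(R_t)}-\sum_{u<t}\bar h_u$$
is a martingale. Considering $q\ge N^{-2}$ and $q<N^{-2}$ separately shows that
$$q\ln^2(1/q)\le2(\ln N)\,q\ln(1/q)+3/N .$$
The conditional variance of the increment at time $t$ is therefore at most $2\bar h_t\ln N+6/N$.

Stop at $t^*$ or at the first $t$ with $\sum_{u\le t}\bar h_u>\lambda/2$, whichever comes first. The stopped martingale has second moment at most $\lambda\ln N+6$. If $W\le\lambda/2$ and $R_{t^*}$ is small, its value exceeds $\lambda/2$. By Chebyshev's inequality, this event has probability at most $C\ln N/\lambda$.

If $R_{t^*}$ is big, then $V(R_{t^*})\le1/\lambda$. Combining the cases with (10),
$$EV(R_{t^*})\le\frac1\lambda+\frac{C\ln N}\lambda+\frac2\lambda E[V(R_{t^*})W]\le\frac{CK\ln N}\lambda .$$
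With (6), this proves (a) and (b).

For (c), the stopping nodes form a partition with at most $2^N$ cells, so $E\ln(1/P(R_{t^*}))\le N$. By Markov's inequality, $R_{t^*}$ is small with probability at most $N/\lambda$. Hence $EV(R_{t^*})\le(N+1)/\lambda$. ∎

### A.4. Proof of Theorem 3

Let $\eta\in(0,1/2)$ be a small absolute constant, chosen last. The constants $c,C$ in this proof do not depend on $\eta$, although $N_0$ may. Set
$$k=\lfloor\eta\sqrt{N/\ln N}\rfloor\ \text{ in case (a)},\qquad k=\lfloor\eta N/\ln^2N\rfloor\ \text{ in case (b)},$$
and suppose $\log_2T\le\eta k$. Use the model of Section 3.3, with $n=N-k$ specials and no-purchase attraction $1$.

Fix a set $S$ of staples. We will show that its path in one tree has expected length at most $C\eta N$.

*Step 1: counts.* A *cell* $Q$ fixes the presence or absence of some staples. Let $Q^0$ be the part of $Q$ in which no special is offered, so that $P(Q^0)\ge P(Q)/4$. Consider the events

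- $Q$ and $Q^0$;
- $Q\cap\{X_j=1\}$, for each special $j$;
- $Q^0\cap\{Y\in J\}$, for each set $J$ of staples.

There are at most $3^k(2+N+2^k)\le e^{2k}$ such events. Apply Lemma 3(a) with $u=3k$. Except with probability $4e^{-k}$, their subsample counts all satisfy
$$zP(A)/2-12k\le\#A\le2zP(A)+24k.\tag{11}$$
Fix a subsample for which (11) holds.

Each node $R$ on the path of $S$ satisfies $Q^0\subseteq R\subseteq Q$, where $Q$ records the staples tested so far. Let $\nu=zP(Q)$, and call the node *early* if $\nu\ge10^4k$.

Each staple split halves $\nu$, so at most $\log_2z\le\eta k$ staple splits occur at early nodes. The first node that is not early has at most $Ck$ observations. Every split removes an observation from the path, so at most $Ck$ splits occur from that node on. It remains to count the splits on specials at early nodes.

*Step 2: many staples score well.* At an early node, (11) gives $\nu/16\le\#R\le3\nu$. At least $k/2$ staples are untested. Each of them is absent from at least $\nu/16-12k\ge\nu/32$ observations in $Q^0$, so $1-\hat q_j\ge1/96$.

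Any set $J$ of at least $k/4$ untested staples has $P(Y\in J\mid Q^0)\ge|J|/(2k+2)\ge1/16$. By (11), $\sum_{j\in J}\hat\mu_j\ge1/768$. Consequently, fewer than $k/4$ untested staples have $\hat\mu_j<1/(768k)$.

Call the other untested staples *strong*. There are at least $k/4$ of them, and they are admissible. By Lemma 1(a), each has
$$\hat G_j\ge(1-\hat q_j)\hat\mu_j^2\ge c/k^2,\qquad \hat I_j\ge c/k .$$

*Step 3: few specials are tested.* A special has $\hat G_j\le2\hat q_j$ and $\hat I_j\le\hat q_j\ln(e/\hat q_j)$. It therefore ranks below every strong staple if $\hat q_j<\alpha$, where $\alpha=c/k^2$ in case (a) and $\alpha=c/(k\ln k)$ in case (b), for a sufficiently small $c$. In both cases,
$$\alpha\ge\frac{c\ln N}{\eta N}.$$

By the monotonicity in (8), the probability of splitting on a special with $\hat q_j<\alpha$ is at most $4N/k$ times the probability of splitting on a staple. The expected number of such splits at early nodes is thus at most $(4N/k)\,\eta k=4\eta N$.

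Now consider specials with $\hat q_j\ge\alpha$. By (11), $\hat q_j\le32/n+384k/\nu$, which is below $\alpha$ when $\nu>N^2$. These splits therefore occur only at nodes with at most $3N^2$ observations. Since $S$ contains no special, each one removes at least a fraction $\alpha$ of the observations from its path. There are at most $\ln(3N^2)/\alpha\le C\eta N$ of them.

The expected length of the path is thus at most $C\eta N+Ck+4Ne^{-k}\le C\eta N$. Choose $\eta$ so that this length plus one is at most $n/30$.

*Step 4: the error.* If special $j$ is not tested on the path of $S$, then $t_b(S\cup j)=t_b(S)$. Hence the number of specials with $t_b(S\cup j)=j$ is at most one plus the path length. For a uniformly random special $j$,
$$E\,\hat p(j,S\cup j)\le\frac1{30},\qquad\text{whereas}\qquad p(j,S\cup j)\ge\frac k{2k+1}\ge\frac13 .$$
A fresh assortment contains exactly one special with probability at least $1/e$. By Jensen's inequality, $\mathrm{Err}_2\ge(1/3-1/30)^2/e>1/40$. ∎

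### A.5. Proofs of Propositions 1 and 2

**Proof of Proposition 1(a).** Let $s=2000\ln T/\ln N$, so that $1\le s\le\sqrt N$. Offer each product independently with probability $q=s/N$. Give each product attraction $1$ and the no-purchase option attraction $s$. Take $f(S)=p(0,S)=s/(s+|S|)$.

If $k$ other products are offered, then $D_jf=s/((s+k)(s+k+1))\le1/s$. This is convex and decreasing in $k$, so $ED_jf\ge1/(6s)$. Bessel's inequality gives
$$\mathrm{Var}(f)\ge\sum_jq(1-q)(ED_jf)^2\ge\frac1{72s}.$$

Fix a tree, and let $d$ be the sum of $P(R)$ over its internal nodes. The entropy of the leaf is $d\,h(q)$, which is at most $\ln T$. Also, $h(q)\ge\frac12q\ln N$. A split at $R$ explains variance at most $P(R)q/s^2$, so
$$\mathrm{Var}(\bar f)\le\frac{dq}{s^2}\le\frac{2\ln T}{s^2\ln N}=\frac1{1000s}.$$
Since $T\ge N^8$, (5) gives $E(\hat f-\bar f)^2\le1/(1000s)$ as well.

Thus each tree's $\hat f$ is within $L^2$ distance $2/\sqrt{1000s}$ of the constant $Ef$, and so is the average over the trees. By the triangle inequality, this average is at distance at least $1/(20\sqrt s)$ from $f$. The random labels only add variance, so $\mathrm{Err}_2\ge1/(400s)$. ∎

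The remaining lower bounds perturb this model.

**Lemma 4.** *Let $s>0$. Suppose that $\xi(S)\ge0$, that $\xi(S)=0$ when $|S|<s/2$, and that adding one product changes $\xi$ by at most $1/2$. Put $p(0,S)=s/(s+|S|+\xi(S))$, and divide the remaining probability equally over $S$. Then $p$ is regular.*

*Proof.* Let $S'$ add one product to $S$. Write $k=|S|$, $w=k+\xi(S)$, and $w'=k+1+\xi(S')$. Since $w'>w$, the no-purchase probability falls.

For $j\in S$, we have $1/p(j,S)=k+sk/w$. It therefore suffices to show that $k/w-(k+1)/w'\le1/s$. If $\xi(S')=0$, the left side is nonpositive. Otherwise $s\le2k+2$. Using $w'\le w+3/2$ and $w\ge k$,
$$\frac kw-\frac{k+1}{w'}\le\frac{3k/2-w}{w(w+3/2)}\le\frac1{2k+3}\le\frac1s .\qquad∎$$

**Proof of Proposition 1(b).** Let $s=8\ln T/\ln N\in[64,\sqrt N]$, and offer each product independently with probability $s/N$. For $s/2\le|S|\le2s$, draw the values $\xi(S)$ independently and uniformly from $\{0,1/2\}$. Set $\xi=0$ elsewhere. Lemma 4 makes every resulting DCM regular.

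By Chebyshev's inequality, a fresh assortment has size in this range with probability at least $1/2$. Each assortment in the range has probability at most $N^{-s/4}=T^{-2}$, so it is unseen with probability at least $1/2$. If it is unseen, its value of $\xi$ is independent of the data. The two possible values of $p(0,S)$ differ by at least $1/(21s)$. The error averaged over $\xi$ is therefore at least $c/s^2$. ∎

**Proof of Proposition 2.** By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. Greedy selection thus gives a family $\mathcal C$ of at least $e^{N/8}/2$ assortments, each of size at least $N/2$, with pairwise distances at least $N/4$. Let the design be uniform on $\mathcal C$.

Choose $\mathcal C'\subseteq\mathcal C$ uniformly at random. Apply Lemma 4 with $s=N/2$ and
$$\xi(S)=\tfrac12\max\{0,\ N/4-\mathrm{dist}(S,\mathcal C')\}.$$
On $\mathcal C$, the values of $\xi$ are independent and uniform on $\{0,N/8\}$. The corresponding values of $p(0,S)$ differ by at least $1/39$. A fresh assortment is unseen with probability at least $1/2$, so the average error is at least a constant. ∎

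### A.6. Proof of Theorem 4

The following lemma replaces (1).

**Lemma 5.** *Suppose Assumption 3 holds, $\gamma\in(0,1)$, and $\tau'\ge0$. If every threshold split satisfies $I\le\gamma h+\tau'$, then $\mathrm{Var}(f)\le C\gamma^{1/3}+2N\tau'/\gamma$.*

*Proof.* Put $\delta=\gamma^{4/9}$. We may assume that $\gamma$ is small enough that $\delta\ge8\gamma$.

*Step 1: uniform coordinates.* Write each $X_j$ as the quantile transform of a uniform variable $U_j$, and regard $p$ as a function of $U$. Monotonicity is preserved. The joint law of $(Y,\mathbf 1\{U_j>u\})$ is a mixture of the laws for the splits $\{X_j>s\}$ and $\{X_j\ge s\}$, where $s$ is the $u$-quantile of $X_j$. The hypothesis holds for the second split by taking limits. Under such mixtures, $I$ is convex and $h$ is concave. Hence the hypothesis holds for all threshold splits of $U$.

*Step 2: average demand is nearly flat.* The function $\bar p_j(t)=P(Y=j\mid U_j=t)$ is nondecreasing and has mean $\mu_j$. Let $E_j=\{t:|\bar p_j(t)-\mu_j|>\delta\}$. This set consists of at most two intervals, one at each end of $[0,1]$.

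Consider one of them, of length $u>0$. Let $a$ be the mean of $\bar p_j$ on it, and let $D=\mathrm{kl}(a\|\mu_j)$. Pinsker's inequality gives $D\ge2\delta^2$. The split that separates this interval has $I\ge uD$, so
$$uD\le\gamma u\ln(e/u)+\tau' .$$
Either $uD\le2\tau'$ or $D\le2\gamma\ln(e/u)$. Hence $u\le\tau'/\delta^2+e^{1-D/(2\gamma)}$.

At most $e^2/\delta^2$ products have $\mu_j\ge(\delta/e)^2$. For these, the last term is at most $e^{1-\delta^2/\gamma}$. For any other product, only the upper interval can be nonempty, and $a>\delta$. Then
$$D\ge a\ln\frac a{e\mu_j}\ge\frac\delta2\ln\frac1{\mu_j},$$
so the last term is at most $e\mu_j^2\le\delta^2\mu_j$. Summing the lengths gives
$$\sum_j|E_j|\le\frac{2N\tau'}{\delta^2}+\frac{2e^3}{\delta^2}e^{-\delta^2/\gamma}+\delta^2\le\frac{2N\tau'}\gamma+C\gamma^{1/3}.\tag{12}$$

*Step 3: large demand is rare.* Let $\Phi_{j,t}(y)=P(p(j,U^{j\to t})>y)$. Let $U'$ have independent coordinates with distribution function $t^{1/4}$, whose density is at least $1/4$. The coordinatewise maximum of four independent copies of $U'$ has the law of $U$.

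The event defining $\Phi_{j,t}(y)$ is decreasing in the other coordinates. If it holds at the maximum, it holds at all four copies. Therefore $\Phi_{j,t}(y)^{1/4}\le P(p(j,(U')^{j\to t})>y)$, and
$$\sum_j\int_0^1\!\!\int_0^1\Phi_{j,t}(y)^{1/4}\,dy\,dt\le4\sum_jE\,p(j,U')\le4.\tag{13}$$

*Step 4: the variance.* For $t'<t$, let $\Delta=p(j,U^{j\to t})-p(j,U^{j\to t'})\ge0$. The other options lose $\Delta$ in total, so $f$ changes by at most $\Delta$. By (F1),
$$\mathrm{Var}(f)\le\sum_j\iint_{t'<t}E\Delta^2\,dt'\,dt .$$
Pairs with $t$ or $t'$ in $E_j$ contribute at most $\sum_j|E_j|$. For all other pairs, $E\Delta\le2\delta$, so $P(\Delta>y)\le\min\{2\delta/y,\ \Phi_{j,t}(y)\}$. Thus
$$E\Delta^2=\int_0^12y\,P(\Delta>y)\,dy\le2(2\delta)^{3/4}\int_0^1\Phi_{j,t}(y)^{1/4}\,dy .$$
By (13), these pairs contribute at most $8(2\delta)^{3/4}\le C\gamma^{1/3}$. Adding (12) proves the lemma. ∎

**Proof of Theorem 4.** Use the notation of Section A.2 and fix a good subsample. Put $\gamma=(\ln N/\lambda)^{3/4}$, so that $1/\lambda\le\gamma<1$. Cut each path at the first node that is small or has no admissible split with $\hat\rho\ge\gamma$. Call these nodes *terminal*. They form a partition into at most $z/l$ boxes, and the leaves refine this partition.

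Consider a big terminal node. By (7), an inadmissible split has a child with at most a fraction $4e^{-3\lambda}$ of the observations, so it has $\hat I\le\tau$. Every threshold split therefore has $\hat I\le\gamma\hat h+\tau$, and hence $I\le\gamma h+3\tau$. The coordinates remain independent given a box, so Lemma 5 gives
$$V(R)\le C\gamma^{1/3}+6N\tau/\gamma\le C\gamma^{1/3}.$$

Every split above the terminal nodes has $\hat I\ge\gamma\hat h$. The chain rule under $\hat P$ gives
$$\gamma\sum_{R\text{ terminal}}\hat P(R)\ln\frac1{\hat P(R)}\le\ln(N+1).$$
A small node has $\hat P(R)\le(e^{-\lambda/2}+\omega)^2\le e^{-\lambda/2}$. The small terminal nodes therefore have total $\hat P$-mass at most
$$\frac{2\ln(N+1)}{\gamma\lambda}\le C\gamma^{1/3}.$$
Since $P(R)\le2\hat P(R)+2\omega^2$, their total $P$-mass is at most $C\gamma^{1/3}+CN\ln z/l$.

Refining a partition cannot increase the average variance within its cells. Hence
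$$E\,V(\text{leaf of }X)\le C\gamma^{1/3}+CN\ln z/l .$$
Since $\gamma^{1/3}=(\ln N/\lambda)^{1/4}$, substituting into (6) proves the theorem. ∎
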